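# Exact first-order conditions for scalar nonsmooth variational problems *via* two multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple integrals with one unknown function are considered. The integrand need not be convex. Near the function under study it is assumed continuous in the gradient and Lipschitz continuous in the unknown, with integrable bounds. At a local minimizer the Euler equation is shown to split into two inequalities for upper Dini derivatives, each of which holds with its own multiplier together with the Weierstrass condition. No stronger necessary condition can be expressed in the same data. If the integrand is Hadamard directionally differentiable and its Lipschitz constant belongs to $L_d$, where $d$ is the number of variables, then the condition is equivalent to stationarity with respect to variations with bounded gradient, and its strict form characterizes sharp local minima in this class. For Lipschitz codifferentiable integrands the two inequalities replace the known infinite family of Euler inclusions. For systems, a necessary condition with one multiplier per direction is derived, and an example with two unknown functions shows that the characterization does not extend.

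**Mathematics Subject Classification.** 49K10, 49J52, 49J45.

*Keywords and phrases.* Nonsmooth analysis, multiple integral, Euler equation, Weierstrass condition, sufficient condition, codifferential.

## 1. Introduction

For a smooth integrand the Euler equation says exactly that the first variation vanishes. For a convex integrand the Euler inclusion characterizes minimizers (cf. [19]). In the nonsmooth nonconvex case this exactness is lost. Clarke's inclusion for multiple integrals [6, 7], extended by Bousquet [3] under weak growth assumptions, may hold at a function that has a direction of descent. The same is true of the finer one-dimensional conditions of Mordukhovich [16] and of Ioffe and Rockafellar [13].

Dolgopolik [10, 11] obtained a condition for codifferentiable integrands that rejects such functions. It requires a separate multiplier for *every* measurable selection of the hyperdifferential. One well chosen selection can disprove optimality, but confirming the condition means solving infinitely many differential inclusions. Thus one may ask whether there is a pointwise condition, with a fixed finite number of multipliers, that loses no first-order information.

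The aim of this paper is to show that for one unknown function of any number of variables such a condition exists, and that the number of multipliers is two. One multiplier accounts for the positive part of a variation and the other for the negative part. The condition is necessary for integrands that are continuous in the gradient and Lipschitz continuous in the unknown, with integrable bounds. Under directional differentiability and an $L_d$ bound on the Lipschitz constant it determines the exact first-order rate of growth or descent of the functional along variations with bounded gradient (Thm. 4.1). This gives necessary and sufficient conditions for sharp minima, that is, minima with linear growth. Minima with slower growth require higher-order information and are not characterized here. To our knowledge, no finite multiplier rule with such a converse was known for general nonconvex, nonregular integrands.

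The reason for the result is the following. In the scalar case relaxation makes the integrand convex in the gradient. Its upper Dini derivative is then convex in the gradient and positively homogeneous, and hence *jointly* convex on each of two half-spaces. The positive and the negative parts of a variation do not interact, so the problem falls into two convex ones.

Several ingredients are classical. The relaxation argument goes back to Ekeland and Temam [12], and the use of sublinear majorants to Pshenichnyi [18]. Convexity arising from homogeneity appears in Choquet's work on submodular functionals [5] and in the duality theory for principal frequencies [4]. The continuous max-flow min-cut theorem [20] is a prototype of our dual condition. The two multipliers may also be viewed as a first-order counterpart of the calibrations of [2, 17], which are fields on a domain of dimension $d+1$ and certify global minimality.

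Sections 2 and 3 contain definitions and auxiliary results, and Section 4 contains the main theorem. Sections 5 and 6 treat codifferentiable integrands and the problem of Bolza. Systems are discussed in Section 7, and examples are collected in Section 8.

## 2. Statement of the problem

Let $\Omega\subset\mathbb R^d$ be a bounded open set and let $f\colon\Omega\times\mathbb R^m\times\mathbb R^{m\times d}\to\mathbb R$ satisfy the Carathéodory condition. We consider the functional
$$\mathcal I(u)=\int_\Omega f(x,u(x),\nabla u(x))\,dx$$
near a function $u^*\in W^{1,1}(\Omega,\mathbb R^m)$ with $f(\cdot,u^*,\nabla u^*)\in L_1(\Omega)$. Unless stated otherwise, $m=1$. All finite-dimensional norms are Euclidean, and $t^\pm=\max\{\pm t,0\}$. Put
$$g(x,s,\eta)=f(x,u^*(x)+s,\nabla u^*(x)+\eta)-f(x,u^*(x),\nabla u^*(x)),$$
$$J(h)=\mathcal I(u^*+h)-\mathcal I(u^*)=\int_\Omega g(x,h,\nabla h)\,dx .$$
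Denote by $X$ the space of Lipschitz continuous functions $\Omega\to\mathbb R^m$ with compact support, and let $X_r=\{h\in X\mid\|\nabla h\|_\infty\le r\}$ for $0<r<\infty$. Our basic assumption is the following.

**(H$_r$)** There exist $\delta_0>0$ and $k,\kappa\in L_1(\Omega)$ such that for a.e. $x$ and all $|s|,|s'|\le\delta_0$, $|\eta|\le r$
$$|g(x,0,\eta)|\le\kappa(x),\qquad |g(x,s,\eta)-g(x,s',\eta)|\le k(x)|s-s'|.$$

The upper Dini derivative of the integrand along $u^*$ is
$$F(x,s,\eta)=\limsup_{t\downarrow0}\frac{g(x,ts,t\eta)}{t}\in[-\infty,+\infty].$$
For converse statements we will need directional differentiability in the sense of Hadamard.

**(D)** For a.e. $x$ and all $\eta$ one has $g(x,\pm t,t\eta')/t\to F(x,\pm1,\eta)$ as $t\downarrow0$, $\eta'\to\eta$.

For locally Lipschitz integrands (D) is ordinary directional differentiability, and so it follows from codifferentiability.

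The first-order behaviour of $\mathcal I$ at $u^*$ is measured by
$$\mu_r=\liminf_{h\in X_r\setminus\{0\},\ \|\nabla h\|_1\to0}\ \frac{J(h)}{\|\nabla h\|_1}.$$
This is well defined under (H$_r$), since on $X_r$ the convergence $\|\nabla h\|_1\to0$ implies $\|h\|_\infty\to0$. We call $u^*$ *stationary* if $\mu_r\ge0$, and a *sharp local minimizer* if $\mu_r>0$. A local minimizer in $W^{1,p}$, $p<\infty$, with fixed boundary values is stationary for every $r$ for which (H$_r$) holds. A local minimizer in $W^{1,\infty}$ or $C^1$ is stationary for small $r$.

A *multiplier* is a field $\zeta\in L_1(\Omega,\mathbb R^d)$ with $\operatorname{div}\zeta\in L_1(\Omega)$.

**Definition 2.1.** Multipliers $\zeta_+,\zeta_-$ form an *Euler–Weierstrass pair* (briefly, a pair) of level $c\in\mathbb R$ and radius $r\in(0,\infty]$ if for a.e. $x\in\Omega$ and both signs
$$F(x,\pm1,\eta)\ge\pm\operatorname{div}\zeta_\pm(x)+\langle\zeta_\pm(x),\eta\rangle+c|\eta|\qquad\forall\eta\in\mathbb R^d,\tag{2.1}$$
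$$g(x,0,\eta)\ge\langle\zeta_\pm(x),\eta\rangle+c|\eta|\qquad\forall\eta\in\mathbb R^d,\ |\eta|\le r.\tag{2.2}$$

**Remark 2.2.** The conditions on $\zeta_+$ and on $\zeta_-$ are independent of each other, and each defines a convex set. If $f$ is differentiable and $c=0$, then (2.2) forces $\zeta_\pm=f_\xi$, and the two inequalities (2.1) become the Euler equation.

Given two multipliers, put
$$N(x,s,\eta)=s\operatorname{div}\zeta_\pm(x)+\langle\zeta_\pm(x),\eta\rangle\quad\text{for }\pm s>0,\qquad N(x,0,\eta)=0 .$$
Integrating by parts against $h^+$ and $h^-$ separately, one gets
$$\int_\Omega N(x,h,\nabla h)\,dx=0\qquad\forall h\in X.\tag{2.3}$$
Recall that $\nabla h=0$ a.e. on $\{h=0\}$. Hence, to bound an integral from below by means of (2.3), it suffices to compare an integrand that vanishes at the origin with $N$ for $s\ne0$.

We also note two direct consequences of (H$_r$) for a pair of level $c$ and radius $r$:
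$$\pm\operatorname{div}\zeta_\pm\le k,\qquad F(x,s,\eta)\ge\langle\zeta_\pm,\eta\rangle+c|\eta|-k|s|\quad\forall (s,\eta)\in\mathbb R^{1+d}.\tag{2.4}$$
The first follows from (2.1) with $\eta=0$, and the second from (2.2).

## 3. Relaxation and convexity on a half-space

In the first two statements of this section $m\ge1$ is arbitrary. Let (H$_r$) hold and let $Q=(-1/2,1/2)^d$. For $|s|\le\delta_0$ and $|\eta|<r$ define
$$\hat g(x,s,\eta)=\inf_\phi\int_Q g(x,s,\eta+\nabla\phi(y))\,dy,$$
where $\phi$ runs over the Lipschitz functions with compact support in $Q$ such that $\|\eta+\nabla\phi\|_\infty<r$. A function of $\eta$ is *rank-one convex* if it is convex on every segment whose direction has rank one. For $m=1$ this is ordinary convexity.

The next lemma is a version of the relaxation theorem (cf. [8, 12]). We prove it because of the gradient constraint and the merely measurable dependence on $x$.

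**Lemma 3.1.** *The function $\hat g$ is measurable in $x$, $k(x)$-Lipschitz in $s$, rank-one convex in $\eta$, and satisfies $\hat g\le g$. For $|\eta|\le r/2$ it is Lipschitz continuous in $\eta$ with an integrable constant.*

*Moreover, let $h\in C^1(\mathbb R^d,\mathbb R^m)$, $\sup_\Omega|h|<\delta_0$, $\sup_\Omega|\nabla h|<r$. Then for any $\varepsilon>0$ there exists $\psi\in X$ such that $\|\psi\|_\infty\le\varepsilon$, $|\nabla(h+\psi)|\le r$ a.e. in $\Omega$, and*
$$J(h+\psi)\le\int_\Omega\hat g(x,h,\nabla h)\,dx+\varepsilon .$$

*Proof.* The inequality $\hat g\le g$, the Lipschitz continuity in $s$ and the bound $|\hat g|\le\kappa+\delta_0k$ are immediate. Let $K=\{|s|\le\delta_0,\ |\eta|\le r\}$. The map $x\mapsto g(x,\cdot,\cdot)$ belongs to $L_1(\Omega,C(K))$, and $\hat g(x,s,\eta)$ is a $1$-Lipschitz function of $g(x,\cdot,\cdot)\in C(K)$. This gives measurability.

Let $\eta=\lambda\eta_1+(1-\lambda)\eta_2$, where $0<\lambda<1$, $|\eta_i|<r$ and $\eta_1-\eta_2$ has rank one. A sawtooth function of small period, multiplied by a cut-off function, is an admissible $\phi$ for which $\eta+\nabla\phi$ equals $\eta_1$ and $\eta_2$ on open sets of measures arbitrarily close to $\lambda$ and $1-\lambda$. Fill these sets, up to a small measure, with finitely many disjoint cubes. On each cube add a rescaled, almost optimal test function for the corresponding $\eta_i$. This yields
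$$\hat g(x,s,\eta)\le\lambda\hat g(x,s,\eta_1)+(1-\lambda)\hat g(x,s,\eta_2).$$
A bounded function that is convex in each coordinate is locally Lipschitz, with a constant proportional to its bound. The first part follows.

Let $x_0$ be a Lebesgue point of both $x\mapsto g(x,\cdot,\cdot)$ and $x\mapsto\hat g(x,h(x),\nabla h(x))$. Fix $\varepsilon'>0$ and choose an $\varepsilon'$-optimal $\phi$ for $\hat g(x_0,h(x_0),\nabla h(x_0))$. On the cube $Q_\rho=x_0+\rho Q$ put $\psi(x)=\rho\phi((x-x_0)/\rho)$. For all small $\rho$ one has $\overline{Q_\rho}\subset\Omega$, the bounds $|\psi|\le\varepsilon$, $|h+\psi|\le\delta_0$, $|\nabla(h+\psi)|\le r$ hold on $Q_\rho$, and
$$\int_{Q_\rho}g(x,h+\psi,\nabla h+\nabla\psi)\,dx\le\int_{Q_\rho}\hat g(x,h,\nabla h)\,dx+2\varepsilon'|Q_\rho|.$$
By the Vitali covering theorem there are finitely many disjoint cubes of this kind such that the integral of $\kappa+\delta_0k$ over the rest of $\Omega$ is less than $\varepsilon'$. Put $\psi=0$ on the rest. The total error is at most $2\varepsilon'(|\Omega|+1)$. □

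**Proposition 3.2.** *Let (H$_r$) hold, and let $J(h)\ge0$ for all $h\in X_r$ with $\|h\|_\infty\le\delta$, where $0<\delta\le\delta_0$. Then there exists a Carathéodory function $G\colon\Omega\times\mathbb R^m\times\mathbb R^{m\times d}\to\mathbb R$ such that*

1. *$G(x,\cdot,\cdot)$ is positively homogeneous, Lipschitz continuous with an integrable constant, $k(x)$-Lipschitz in $s$ and rank-one convex in $\eta$;*
2. *$G\le F$, and $G(x,0,\eta)\le g(x,0,\eta)$ whenever $\operatorname{rank}\eta\le1$ and $|\eta|\le r$;*
3. *$\int_\Omega G(x,h,\nabla h)\,dx\ge0$ for all $h\in C_0^\infty(\Omega,\mathbb R^m)$.*

*Proof.* By Lemma 3.1, $\int_\Omega\hat g(x,th,t\nabla h)\,dx\ge0$ for any $h\in C_0^\infty$ and all small $t\ge0$. Since $\hat g(x,0,0)\le0$, the case $t=0$ gives $\hat g(x,0,0)=0$ a.e. Define
$$G(x,s,\eta)=\limsup_{t\downarrow0}\hat g(x,ts,t\eta)/t .$$
Lipschitz bounds and convexity inequalities pass to upper limits, so the first property holds. Clearly $G\le F$. If $\operatorname{rank}\eta\le1$ and $|\eta|<r$, then $t\mapsto\hat g(x,0,t\eta)$ is convex and vanishes at zero. Hence $G(x,0,\eta)\le\hat g(x,0,\eta)\le g(x,0,\eta)$, and the case $|\eta|=r$ follows by continuity. The third property follows from Fatou's lemma, since the difference quotients have an integrable bound. □

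From now on $m=1$. The following lemma is the standard convex Euler inclusion.

**Lemma 3.3.** *Let $H\colon\Omega\times\mathbb R^{1+d}\to\mathbb R$ be measurable in $x$ and sublinear in $y=(s,\eta)$, with $|H(x,y)|\le L(x)|y|$, $L\in L_1(\Omega)$. If $\int_\Omega H(x,h,\nabla h)\,dx\ge0$ for all $h\in C_0^\infty(\Omega)$, then there exists a multiplier $\zeta$ such that for a.e. $x$*
$$s\operatorname{div}\zeta(x)+\langle\zeta(x),\eta\rangle\le H(x,s,\eta)\qquad\forall(s,\eta).$$

*Proof.* By the Hahn–Banach theorem there is a linear functional $\Lambda$ on $L_\infty(\Omega,\mathbb R^{1+d})$ that vanishes on all $(h,\nabla h)$, $h\in C_0^\infty(\Omega)$, and satisfies $\Lambda(y)\le\int_\Omega H(x,y(x))\,dx$. Since $|\Lambda(y)|\le\int_\Omega L|y|\,dx$, it is represented by an integrable function $(v,\zeta)$. The vanishing of $\Lambda$ means that $v=\operatorname{div}\zeta$. It remains to take for $y$ a rational vector multiplied by the indicator of a measurable set. □

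The key observation is that convexity in $\eta$ alone suffices for one half of this conclusion.

**Lemma 3.4.** *Let $G$ have properties 1 and 3 of Proposition 3.2. Then the function*
$$H(x,s,\eta)=G(x,s^+,\eta)+k(x)s^-$$
*is sublinear in $(s,\eta)$ and $H\ge G$. Moreover, there exists a multiplier $\zeta$ with $|\operatorname{div}\zeta|\le k$ such that for a.e. $x$*
$$s\operatorname{div}\zeta(x)+\langle\zeta(x),\eta\rangle\le G(x,s,\eta)\qquad\forall s\ge0,\ \eta\in\mathbb R^d .$$

*Proof.* We omit $x$. For $s_1,s_2>0$, homogeneity and convexity in $\eta$ give
$$G(s_1+s_2,\eta_1+\eta_2)=(s_1+s_2)\,G\Big(1,\frac{\eta_1+\eta_2}{s_1+s_2}\Big)\le s_1G\Big(1,\frac{\eta_1}{s_1}\Big)+s_2G\Big(1,\frac{\eta_2}{s_2}\Big).$$
The right-hand side equals $G(s_1,\eta_1)+G(s_2,\eta_2)$. By continuity, $G$ is sublinear on the half-space $s\ge0$. Since $G$ is $k$-Lipschitz in $s$, one has $H\ge G$ and
$$H(s,\eta)=\inf_{\sigma\ge0}\big(G(\sigma,\eta)+k|s-\sigma|\big).$$
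Hence $H$ is sublinear on the whole space, and Lemma 3.3 applies to it. Finally, $H=G$ for $s\ge0$, and $H(s,0)\le k|s|$. □

## 4. Necessary and sufficient conditions

In this section we show that the level of an Euler–Weierstrass pair is the quantity dual to $\mu_r$.

**Theorem 4.1.** *Let $m=1$, let (H$_r$) hold, and let $c\in\mathbb R$.*

1. *If $\mu_r\ge c$, then there exists a pair of level $c$ and radius $r$ with $|\operatorname{div}\zeta_\pm|\le k$.*
2. *Suppose that (D) holds and $k\in L_d(\Omega)$. If a pair of level $c$ and radius $r$ exists, then for any $\varepsilon>0$ there is $\delta>0$ such that*
$$\mathcal I(u^*+h)\ge\mathcal I(u^*)+(c-\varepsilon)\|\nabla h\|_1\qquad\forall h\in X_r,\ \|h\|_\infty\le\delta .$$

*Thus, if (D) holds and $k\in L_d(\Omega)$, then*
$$\mu_r=\max\{c\mid\text{there exists a pair of level }c\text{ and radius }r\},$$
*where $\max\emptyset=-\infty$. In this case $u^*$ is stationary if and only if a pair of level zero exists, and it is a sharp local minimizer if and only if a pair of positive level exists.*

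The first part rests on two lemmas. Write $g_c=g-c|\eta|$ and $J_c(h)=J(h)-c\|\nabla h\|_1$. The function $g_c$ satisfies (H$_r$) with the same $k$, and pairs of level $c$ for $g$ are exactly the pairs of level zero for $g_c$.

**Lemma 4.2.** *If $c<\mu_r$, then there exists $\delta>0$ such that $J_c(h)\ge0$ for all $h\in X_r$ with $\|h\|_\infty\le\delta$.*

*Proof.* Choose $b\in(c,\mu_r)$ and $\theta>0$ such that $J_b(h)\ge0$ for all $h\in X_r$ with $\|\nabla h\|_1\le\theta$. Apply Lemma 3.1 to $g_b$ and $h=0$ on any ball $B\subset\Omega$ with $r|B|\le\theta$. This gives $\int_B\widehat{g_b}(x,0,0)\,dx\ge0$, whence $\widehat{g_b}(x,0,0)=0$ a.e.

Let $z(x)$ be the subgradient of least norm of the convex function $\widehat{g_b}(x,0,\cdot)$ at zero. Then $z$ is measurable and $\langle z(x),\eta\rangle\le g_b(x,0,\eta)$ for $|\eta|\le r$. In particular, $|z|\le\kappa/r+|b|$. For $h\in X_r$ with $\|h\|_\infty\le\delta_0$ we obtain
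$$J_b(h)\ge\int_\Omega\langle z,\nabla h\rangle\,dx-\|k\|_1\|h\|_\infty .$$
Approximating $z$ in $L_1$ by smooth fields and integrating by parts, one sees that the right-hand side tends to zero as $\|h\|_\infty\to0$, uniformly on $X_r$. Hence $J_b(h)\ge-(b-c)\theta$ if $\|h\|_\infty$ is small. This gives $J_c(h)\ge0$ when $\|\nabla h\|_1\ge\theta$. In the remaining case $J_c(h)\ge J_b(h)\ge0$. □

**Lemma 4.3.** *Let $\zeta^n_\pm$ be pairs of levels $c_n$ and radii $r_n$, where $c_n$ and $r_n$ are nondecreasing with limits $c\in\mathbb R$ and $r\le\infty$. If $|\operatorname{div}\zeta_\pm^n|\le k$ and $|\zeta_\pm^n|\le L$ with $k,L\in L_1(\Omega)$, then there exists a pair of level $c$ and radius $r$ with the same bounds.*

*Proof.* By the Dunford–Pettis and Mazur theorems, suitable convex combinations of the tails of $(\operatorname{div}\zeta_\pm^n,\zeta_\pm^n)$ converge in $L_1$ and a.e. The limits have the form $(\operatorname{div}\zeta_\pm,\zeta_\pm)$. For fixed $x$, conditions (2.1) and (2.2) define closed convex sets that decrease as the level and the radius increase. So the limits form a pair of level $c_n$ and radius $r_n$ for each $n$. Let $n\to\infty$. □

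*Proof of Theorem 4.1.* 1. Let $c'<c$. By Lemma 4.2, Proposition 3.2 applies to $g_{c'}$ and gives a function $G$. Let $\zeta_+$ be the multiplier given by Lemma 3.4 for $G$, and let $-\zeta_-$ be the one for $G(x,-s,-\eta)$. Then
$$s\operatorname{div}\zeta_\pm+\langle\zeta_\pm,\eta\rangle\le G(x,s,\eta)\qquad\text{for }\pm s\ge0 .$$
By the second property of $G$, the cases $s=\pm1$ and $s=0$ give (2.1) and (2.2) at level $c'$. Also $|\operatorname{div}\zeta_\pm|\le k$, and (2.2) implies $|\zeta_\pm|\le\kappa/r+|c'|$. Let $c'\uparrow c$ and use Lemma 4.3.

2\. Put
$$R(x,s,\eta)=N(x,s,\eta)+(c-\varepsilon/2)|\eta|-g(x,s,\eta),$$
$$\omega_\delta(x)=\sup\big\{R(x,s,\eta)^+/|s|\ \big|\ 0<|s|\le\delta,\ |\eta|\le r\big\},\qquad0<\delta\le\delta_0 .$$
The supremum can be taken over a countable set, so $\omega_\delta$ is measurable. By (2.2), (2.4) and (H$_r$),
$$R(x,s,\eta)\le2k(x)|s|-\varepsilon|\eta|/2\qquad(s\ne0).\tag{4.1}$$
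Thus $0\le\omega_\delta\le2k$.

We claim that $\omega_\delta(x)\to0$ for a.e. $x$ as $\delta\downarrow0$. Otherwise there are $\beta>0$, numbers $s_n\to0$ of one sign and vectors $\eta_n$ with $R(x,s_n,\eta_n)\ge\beta|s_n|$. By (4.1) the sequence $\eta_n/|s_n|$ is bounded, so we may assume that it converges to some $\eta$. Then (D) gives
$$\beta\le\pm\operatorname{div}\zeta_\pm(x)+\langle\zeta_\pm(x),\eta\rangle+(c-\varepsilon/2)|\eta|-F(x,\pm1,\eta),$$
where the sign is that of $s_n$. This contradicts (2.1).

By dominated convergence $\|\omega_\delta\|_d\to0$. Let $h\in X_r$, $\|h\|_\infty\le\delta$. From (2.3), Hölder's inequality and the Sobolev inequality $\|h\|_{d/(d-1)}\le C\|\nabla h\|_1$ (with the uniform norm if $d=1$) we get
$$J(h)\ge(c-\varepsilon/2)\|\nabla h\|_1-\int_\Omega\omega_\delta|h|\,dx\ge\big(c-\varepsilon/2-C\|\omega_\delta\|_d\big)\|\nabla h\|_1 .$$
This proves the second part.

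Finally, adding (2.2) for $\eta$ and $-\eta$ with $|\eta|=r$ shows that every level satisfies $cr\le\kappa$ a.e. Hence $\mu_r<+\infty$, and the formula for $\mu_r$ follows. □

**Remark 4.4.** Neither extra assumption of the second part can be dropped. In both examples below $\zeta_\pm=0$ is a pair of level zero, while $\mu_r<0$.

- Let $g=|s|\sin\ln|\ln|s||$ for small $s$. Then $F=|s|$, but $J(t_nh)/t_n\to-\|h\|_1$ for suitable $t_n\downarrow0$.
- Let $d\ge2$ and $g=-|x|^{-1}(|s|-|x|)^+$ on the unit ball. Then (D) holds with $F=0$, and $k=|x|^{-1}\in L_q$ for all $q<d$. For $h_t=r(t-|x|)^+$, $0<t<1$, the ratio $J(h_t)/\|\nabla h_t\|_1$ is a negative constant.

Even without these assumptions, the necessary condition cannot be strengthened in terms of the data that it involves.

**Theorem 4.5.** *Let $m=1$ and let (H$_r$) hold. A pair of level zero and radius $r$ exists if and only if there is an integrand $\tilde f$ such that*

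1. *$\tilde f$ satisfies (H$_r$) at $u^*$ and has the same functions $F$ and $g(x,0,\eta)$, $|\eta|\le r$, as $f$;*
2. *the corresponding increment $\tilde J(h)$ is nonnegative for all $h\in X_r$ with sufficiently small $\|h\|_\infty$.*

*Proof.* If $\tilde f$ exists, apply Theorem 4.1 to it. Conversely, given a pair, put $M=k+|\operatorname{div}\zeta_+|+|\operatorname{div}\zeta_-|$ and
$$\Theta(x,s,\eta)=\max\big\{s\operatorname{div}\zeta_++\langle\zeta_+,\eta\rangle-Ms^-,\ \ s\operatorname{div}\zeta_-+\langle\zeta_-,\eta\rangle-Ms^+\big\}.$$
This function is positively homogeneous. By (2.1) and (2.4) one has $\Theta\le F$, and by (2.2) one has $\Theta(x,0,\eta)\le g(x,0,\eta)$ for $|\eta|\le r$. Hence the integrand with increment $\tilde g=\max\{g,\Theta\}$ has the first property. Since $\tilde g\ge N$ for $s\ne0$, the second follows from (2.3). □

We now remove the bound on the gradient of the variations.

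**Corollary 4.6.** *Let $m=1$ and let (H$_r$) hold for every $r$.*

1. *If $\mu_r\ge c$ for all $r$, then there exists a pair of level $c$ and infinite radius. In particular, this holds with $c=0$ at any local minimizer in $W^{1,p}$, $p<\infty$.*
2. *Suppose that (D) holds and that $\delta_0$ and $k\in L_d(\Omega)$ do not depend on $r$. Then a pair of positive level and infinite radius exists if and only if there are $c,\delta>0$ such that $J(h)\ge c\|\nabla h\|_1$ for all $h\in X$ with $\|h\|_\infty\le\delta$.*

*Proof.* For the first part we may assume $c=0$. Let $k,\kappa$ be the functions from (H$_1$), and let $\zeta_\pm$ be a pair of radius $r\ge1$. Put $v=\max\{\operatorname{div}\zeta_+,-k\}$. By (2.4), both vectors $(v,\zeta_+)$ and $(-k,\zeta_-)$ satisfy the inequalities that (2.1) and (2.2) impose on $(\operatorname{div}\zeta_+,\zeta_+)$, and their first components lie in $[-k,k]$. Also by (2.4),
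$$\max\{vs+\langle\zeta_+,\eta\rangle,\ -ks+\langle\zeta_-,\eta\rangle\}\ge N(x,s,\eta)\qquad(s\ne0).$$
Lemma 3.3 gives a multiplier $\zeta$ such that $(\operatorname{div}\zeta,\zeta)$ is a.e. a convex combination of these two vectors. It can replace $\zeta_+$, and $\zeta_-$ is treated symmetrically. Thus for each $r\ge1$ there is a pair with $|\operatorname{div}\zeta_\pm|\le k$ and $|\zeta_\pm|\le\kappa$, and Lemma 4.3 applies.

In the second part, one implication follows from the first part. For the other, repeat the proof of the second part of Theorem 4.1 with $r=\infty$. □

## 5. The first variation and codifferentiable integrands

In this section we assume that $g(x,\cdot,\cdot)$ is Lipschitz continuous on a fixed neighbourhood of the origin with a constant $L\in L_1(\Omega)$. Then $F(x,\cdot,\cdot)$ is $L(x)$-Lipschitz. Under (D), the integral $\int_\Omega F(x,h,\nabla h)\,dx$ is the directional derivative $\mathcal I'(u^*;h)$.

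If $f(x,\cdot,\cdot)$ is codifferentiable at $(u^*(x),\nabla u^*(x))$, then (cf. [9, 11])
$$F(x,y)=\max_{v\in\underline\partial(x)}\langle v,y\rangle+\min_{w\in\overline\partial(x)}\langle w,y\rangle,\qquad y=(s,\eta).\tag{5.1}$$
Here $\underline\partial(x)=\{v\mid[0,v]\in\underline d_{u,\xi}f\}$ and $\overline\partial(x)=\{w\mid[0,w]\in\overline d_{u,\xi}f\}$ are the zero sections of the normalized hypodifferential and hyperdifferential.

**Theorem 5.1.** *For $m=1$, under the Lipschitz assumption of this section, the following statements are equivalent.*

1. *$\int_\Omega F(x,h,\nabla h)\,dx\ge0$ for all $h\in X$.*
2. *There exist two multipliers satisfying (2.1) with $c=0$.*

*If (5.1) holds with measurable, integrably bounded mappings $\underline\partial,\overline\partial$, then they are also equivalent to the condition of [10, Thm. 6.1]:*

3. *For every measurable selection $w$ of $\overline\partial$ there exists a multiplier $\zeta$ such that $(\operatorname{div}\zeta(x),\zeta(x))\in\underline\partial(x)+w(x)$ a.e.*

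*Proof.* If the first statement holds, apply Theorem 4.1 to the integrand $F$ at the zero function. Since $F$ is its own Dini derivative, this gives the second statement. Conversely, (2.1) with $c=0$ means that $F\ge N$ for $s\ne0$, and (2.3) applies.

For a selection $w$ put $H_w(x,y)=\max_{v\in\underline\partial(x)}\langle v+w(x),y\rangle$. Then $H_w\ge F$, so the first statement implies the third by Lemma 3.3. Conversely, given $h\in X$, Filippov's theorem [1, Thm. 8.2.10] provides a selection $w$ with $H_w(x,h,\nabla h)=F(x,h,\nabla h)$ a.e. For the corresponding $\zeta$ one has $F(x,h,\nabla h)\ge h\operatorname{div}\zeta+\langle\zeta,\nabla h\rangle$. It remains to integrate. □

The theorem yields an exact formula for the Dini subdifferential $\partial\mathcal I(u^*)$. This is the set of distributions $\ell$ such that $\ell(h)\le\mathcal I'(u^*;h)$ for all $h\in C_0^\infty(\Omega)$.

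**Corollary 5.2.** *If, in addition, (D) holds, then $\partial\mathcal I(u^*)=\mathcal A_+\cap\mathcal A_-$, where*
$$\mathcal A_\pm=\big\{v-\operatorname{div}z\ \big|\ (v,z)\in L_1(\Omega,\mathbb R^{1+d}),\ \ \pm v(x)+\langle z(x),\cdot\rangle\le F(x,\pm1,\cdot)\text{ a.e.}\big\}.$$

*Proof.* If $\ell\in\partial\mathcal I(u^*)$, then $|\ell(h)|\le\int_\Omega L|(h,\nabla h)|\,dx$. By the Hahn–Banach theorem, $\ell=a-\operatorname{div}b$ with integrable $a,b$. By mollification, $\ell$ and the subgradient inequality extend to $X$. Apply Theorem 5.1 to $F-as-\langle b,\eta\rangle$ and take $(v,z)=(a+\operatorname{div}\zeta_\pm,b+\zeta_\pm)$.

Conversely, if $\ell\in\mathcal A_+\cap\mathcal A_-$, estimate $\ell(h^+)$ by means of the first representation and $\ell(-h^-)$ by means of the second, and add. □

**Remark 5.3.** In [10] the belief is expressed, on the basis of examples, that the codifferential condition is usually better than subdifferential ones. Under the assumptions of this section and (D), the statements of Theorem 5.1 are in fact never weaker. For a small fixed $t_0>0$ put
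$$\omega(x,t)=\sup_{0<|y|\le\min\{t,t_0\}}\frac{|g(x,y)-F(x,y)|}{|y|},\qquad\beta(x,y)=\int_0^{2|y|}\!\!\int_1^2\omega(x,\tau t)\,d\tau\,dt .$$
Then $\beta(x,\cdot)$ is continuously differentiable and $4L(x)$-Lipschitz, and it vanishes at zero together with its gradient. Moreover, $g+\beta\ge F$ for $|y|\le t_0$. So the statements of Theorem 5.1 make $u^*$ a weak local minimizer for the integrand with increment $g+\beta$. This integrand has the same Clarke and limiting subdifferentials along $u^*$ as $f$. Hence every necessary condition for a weak minimum expressed through these sets is satisfied, including Clarke's inclusion and, for $d=1$, the Euler condition of [13].

## 6. Problem of Bolza

Let $\Omega$ have a Lipschitz boundary with surface measure $\sigma$. Consider the functional
$$\mathcal B(u)=\mathcal I(u)+\int_{\partial\Omega}f_0(x,u(x))\,d\sigma$$
without boundary conditions. For $d=1$ this is the problem of Bolza with separated endpoint terms. We assume that $f_0$ is a Carathéodory function, that $f_0(\cdot,u^*)\in L_1(\partial\Omega)$, and that $s\mapsto f_0(x,u^*(x)+s)$ is $k_0(x)$-Lipschitz for $|s|\le\delta_0$, with $k_0\in L_1(\partial\Omega)$. Denote the upper Dini derivative of this function at zero by $F_0(x,s)$.

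A multiplier has the normal trace $\zeta^\nu\in L_1(\partial\Omega)$ if
$$\int_\Omega(h\operatorname{div}\zeta+\langle\zeta,\nabla h\rangle)\,dx=\int_{\partial\Omega}h\,\zeta^\nu\,d\sigma\qquad\forall h\in C^1(\mathbb R^d).$$

**Theorem 6.1.** *Let $m=1$, let (H$_r$) hold, and let $\mathcal B(u^*+h)\ge\mathcal B(u^*)$ for all Lipschitz functions $h$ on $\overline\Omega$ with $\|\nabla h\|_\infty\le r$ and sufficiently small $\|h\|_\infty$. Then there exists a pair of level zero and radius $r$ that has normal traces and satisfies the transversality conditions*
$$F_0(x,\pm1)\pm\zeta_\pm^\nu(x)\ge0\qquad\text{for a.e. }x\in\partial\Omega .\tag{6.1}$$

*Proof.* The corrections in Lemma 3.1 have compact support and do not change the boundary term. Therefore the proof of Proposition 3.2 gives a function $G$ with properties 1 and 2 such that
$$\int_\Omega G(x,h,\nabla h)\,dx+\int_{\partial\Omega}F_0(x,h)\,d\sigma\ge0\qquad\forall h\in C^1(\mathbb R^d).$$
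Replace $G$ by the majorant $H$ of Lemma 3.4, and $F_0$ by its sublinear majorant $F_0(x,s^+)+k_0(x)s^-$. Repeat the proof of Lemma 3.3 in $L_\infty(\Omega,\mathbb R^{1+d})\times L_\infty(\partial\Omega)$. We obtain integrable $v,\zeta_+,\beta$ such that $vs+\langle\zeta_+,\eta\rangle\le H(x,s,\eta)$, $\beta\le F_0(\cdot,1)$ and
$$\int_\Omega(vh+\langle\zeta_+,\nabla h\rangle)\,dx+\int_{\partial\Omega}\beta h\,d\sigma=0\qquad\forall h\in C^1(\mathbb R^d).$$
Hence $v=\operatorname{div}\zeta_+$ and $\zeta_+^\nu=-\beta$. The multiplier $\zeta_-$ is obtained by changing the sign of $h$. □

## 7. Several unknown functions

For $m\ge2$ the two signs are replaced by the unit sphere of $\mathbb R^m$. We use the theorem of Kirchheim and Kristensen [14]: *if $P\colon\mathbb R^{m\times d}\to\mathbb R$ is positively homogeneous of degree one and rank-one convex, then for every matrix $\eta_0$ of rank at most one there is a linear function $\ell\le P$ with $\ell(\eta_0)=P(\eta_0)$.*

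**Theorem 7.1.** *Let $m\ge1$ and let the assumptions of Proposition 3.2 hold. Then for every unit vector $a\in\mathbb R^m$ there exists $\zeta\in L_1(\Omega,\mathbb R^{m\times d})$ such that $z=\zeta^Ta$ is a multiplier and, for a.e. $x$,*
$$F(x,a,a\otimes p)\ge\operatorname{div}z(x)+\langle z(x),p\rangle\qquad\forall p\in\mathbb R^d,$$
$$g(x,0,\eta)\ge\langle\zeta(x),\eta\rangle\qquad\text{if }\operatorname{rank}\eta\le1,\ |\eta|\le r,$$
$$F(x,0,\eta)\ge\langle\zeta(x),\eta\rangle\qquad\forall\eta\in\mathbb R^{m\times d}.$$

*Proof.* Take $G$ from Proposition 3.2, and let $z$ be the multiplier given by Lemma 3.4 for $(s,p)\mapsto G(x,sa,a\otimes p)$. The first inequality follows. Consider the measurable, integrably bounded mapping with compact convex values
$$\mathcal M(x)=\{\zeta\in\mathbb R^{m\times d}\mid\langle\zeta,\cdot\rangle\le G(x,0,\cdot)\}.$$
By the Kirchheim–Kristensen theorem $\mathcal M(x)$ is nonempty, and the support function of $\{\zeta^Ta\mid\zeta\in\mathcal M(x)\}$ is $p\mapsto G(x,0,a\otimes p)$. This function majorizes $\langle z(x),\cdot\rangle$, so the latter set contains $z(x)$. By Filippov's theorem $z=\zeta^Ta$ for a measurable selection $\zeta$ of $\mathcal M$. The second property of $G$ completes the proof. □

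Note that the last inequality holds for matrices of every rank. Thus a locally Lipschitz, directionally differentiable integrand has a Fréchet subgradient in $\xi$ at almost every point of such a minimizer.

However, the equivalence in Theorem 5.1 does not survive, even if multipliers may depend nonlinearly on the unknown. Let $U\subset\mathbb R^m$ be a ball centred at zero. We call a measurable map $S\colon\Omega\times U\to\mathbb R^d$ a *calibration of the first variation* if $S(x,0)=0$, $S(x,\cdot)$ is Lipschitz continuous with an integrable constant, $\operatorname{div}_xS\in L_1(\Omega\times U)$, and
$$F(x,s,\eta)\ge\operatorname{div}_xS(x,s)+\sum_{i,j}\frac{\partial S_j}{\partial s_i}(x,s)\,\eta_{ij}\tag{7.1}$$
for a.e. $(x,s)$ and all $\eta$. For $m=1$, condition (2.1) with $c=0$ says exactly that $s^+\zeta_+-s^-\zeta_-$ is such a calibration. A gap for global relaxations of vector problems was found in [15]. The next theorem shows that calibrations fail already at first order, and at a sharp minimum.

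**Theorem 7.2.** *Let $m=2$, $d\ge2$, and let $\Omega$ be the unit ball. There exists an integrand, positively homogeneous, Lipschitz continuous and codifferentiable in $(u,\xi)$ and convex in $\xi$, with the following properties. For some $c>0$ one has $\mathcal I(h)\ge c\|\nabla h\|_1$ for all $h\in X$, but the first variation at $u^*=0$ has no calibration.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$ and $\mathbb R^{2\times d}$ with $\mathbb C^d$. Put $\gamma=d+1$, $b=8\pi\gamma^2$, $A(x)=bx_1e_2$ and
$$f(x,u,\xi)=|\xi-\mathrm iuA(x)|-\gamma|u|.$$
This is a difference of sublinear functions, and $F=f$.

We first estimate the magnetic gradient $Dh=\nabla h-\mathrm ihA$ by the familiar commutation argument. Extend $h\in X$ by zero, put $t=\sqrt{\pi/b}$, and consider the isometries of $L_1(\mathbb R^d,\mathbb C)$
$$T_1h(x)=h(x+te_1),\qquad T_2h(x)=e^{-\mathrm ibtx_1}h(x+te_2).$$
Integration along segments gives $\|T_jh-h\|_1\le t\|D_jh\|_1$. Since $bt^2=\pi$, one has $T_1T_2=-T_2T_1$. Therefore
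$$2\|h\|_1\le\|h-T_1T_2h\|_1+\|h-T_2T_1h\|_1\le2t(\|D_1h\|_1+\|D_2h\|_1)\le2\sqrt2\,t\,\|Dh\|_1 .$$
This means $\gamma\|h\|_1\le\|Dh\|_1/2$, so $\mathcal I(h)\ge\|Dh\|_1/2$. As $\|\nabla h\|_1\le\|Dh\|_1+b\|h\|_1$, the first assertion follows.

Suppose that $S$ is a calibration. Letting $|\eta|\to\infty$ in (7.1), we get $|\nabla_sS|\le1$, hence $|S(x,s)|\le|s|$. Next take $\eta=\mathrm isA(x)$. This gives
$$\operatorname{div}_xS+\langle A(x),\partial_\vartheta S\rangle\le-\gamma|s|,$$
where $\vartheta$ is the polar angle of $s$. The term with $\partial_\vartheta S$ has zero integral over the disc $U$. So the field $Z(x)=\int_US(x,s)\,ds\big/\int_U|s|\,ds$ satisfies $|Z|\le1$ and $\operatorname{div}Z\le-\gamma$. But any multiplier with $|Z|\le1$ on the unit ball satisfies
$$\Big|\int_\Omega\operatorname{div}Z\,dx\Big|\le\sigma(\partial\Omega)=d\,|\Omega|,\tag{7.2}$$
as one sees by testing with radial cut-off functions. This contradicts $\gamma>d$. □

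## 8. Examples

**Example 1.** The number two cannot be reduced. Let $\Omega$ be the unit ball, $f=|\xi|-d|u|$ and $u^*=0$. The fields $\zeta_\pm=\mp x$ form a pair of level zero. Since $f=F$, Theorem 5.1 shows that $u^*$ is a global minimizer. A single field cannot serve both signs, since it would have to satisfy both $\operatorname{div}\zeta\le-d$ and $\operatorname{div}\zeta\ge d$.

For $m\ge2$ zero is still a minimizer, because $|\nabla|h||\le|\nabla h|$. Suppose that a matrix field $\zeta$ with integrable divergence satisfies $F(a,\eta)\ge\langle a,\operatorname{div}\zeta\rangle+\langle\zeta,\eta\rangle$ a.e., for all $\eta$ and some unit vector $a$. Then $|\zeta|\le1$ and $\langle a,\operatorname{div}\zeta\rangle\le-d$. By (7.2) the mean value of $\operatorname{div}\zeta$ has norm at most $d$, so it equals $-da$. Each field therefore serves only one direction, and uncountably many are needed.

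**Example 2.** Let $\Omega$ be the ball of radius $\rho$ centred at zero, let $\gamma>0$, $u^*=0$ and
$$f(u,\xi)=\max\{|\xi|-|u|,0\}-\gamma|u|.$$
The vectors $(\pm\gamma,0)$ are limits of gradients of $f$ at the origin. Hence $\zeta=0$ satisfies Clarke's inclusion, the partially convexified inclusion of [13] and the Weierstrass condition for *all* $\gamma$ and $\rho$.

In Definition 2.1 one can take $\zeta_-=-\zeta_+$. For $c\ge0$ the conditions on $\zeta=\zeta_+$ read
$$|\zeta|+c\le1,\qquad\operatorname{div}\zeta+|\zeta|+\gamma+c\le0.\tag{8.1}$$
Consider the increasing function
$$z(t)=\gamma t\int_0^1\tau^{d-1}e^{t(1-\tau)}\,d\tau .$$
The field $\zeta(x)=-z(|x|)x/|x|$ satisfies $\operatorname{div}\zeta+|\zeta|+\gamma=0$. So it solves (8.1) with $c=0$ if $z(\rho)\le1$. Conversely, (8.1) implies $\operatorname{div}(e^{-|x|}\zeta)\le-\gamma e^{-|x|}$, and integration over $\Omega$ gives $z(\rho)\le1$.

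Thus zero is a minimizer if and only if $z(\rho)\le1$. Optimality is lost at a critical size of the domain, as at a conjugate point, although only first-order terms are involved.

If $z(\rho)<1$, then $\lambda\zeta$ with $\lambda$ slightly greater than one solves (8.1) for some $c>0$. By Theorem 4.1, zero then remains a sharp local minimizer, for every $r$, after adding to $f$ any locally Lipschitz function $q(u,\xi)$ with $q(0,\xi)\ge0$ and $q=o(|u|+|\xi|)$ at the origin. No convexity of $q$ is needed.

**Example 3.** Let us return to the two examples of [10]. In the first one $F(x,1,\eta)=1+\min\{\eta_1-\eta_2,0\}$. This function has no affine minorant, so (2.1) fails, and no selection has to be guessed.

The second one, which originates in [13], is
$$\mathcal B(u)=u(0)-\gamma u(1)+\int_0^1\max\{|u'|-|u|,0\}\,dx,\qquad u^*=\alpha e^x,\ \alpha\ge0 .$$
For $\alpha=0$, conditions (2.1) and (6.1) require $|\zeta_-|\le1$, $\zeta_-'\ge|\zeta_-|$ and $\zeta_-(0)\ge1$. These are inconsistent, so zero is not a local minimizer for any $\gamma$. For $\alpha>0$ one has $F=(\eta-s)^+$, and the conditions become
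$$0\le\zeta_\pm\le1,\qquad\pm(\zeta_\pm'+\zeta_\pm)\le0,\qquad\pm(1-\zeta_\pm(0))\ge0,\qquad\pm(\zeta_\pm(1)-\gamma)\ge0 .$$
The system for $\zeta_+$ is solvable exactly when $\gamma\le e^{-1}$, and the system for $\zeta_-$ exactly when $\gamma\ge e^{-1}$. Hence only $\gamma=e^{-1}$ remains, in agreement with [10].
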